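# A Short Proof of Asymptotic Normality of the MSE Estimate for False Discovery Rate Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sparse vector observed in independent Gaussian noise of known variance can be estimated by thresholding at a level that controls the false discovery rate (FDR). Palionnaya and Shestakov proved that the usual estimate of the mean-square error of this method is asymptotically normal. Their result covers $\ell_0$ and weak $\ell_p$ balls, $0<p<2$, of sparsity at most $n^{-\gamma}$, $\gamma>1/2$, and FDR levels that tend to zero slowly enough. We give a short, self-contained proof for both classes and for both hard and soft thresholding. A union bound shows that few hypotheses are rejected, so the estimate is a centered chi-square variable up to a negligible error. The proof needs no empirical process bounds and no information about the location of the optimal threshold. It also removes the lower restriction on the radius of the ball and allows any FDR level between $1/n$ and $1/15$.

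**Keywords:** false discovery rate; mean-square risk estimate; thresholding; asymptotic normality

## 1. Introduction

Removing noise from a sparse vector can be viewed as a multiple testing problem. For each of the $n$ components one tests whether its mean is zero, and keeps the component only if this hypothesis is rejected. The procedure of Benjamini and Hochberg [1] controls the expected proportion of false rejections, called the false discovery rate (FDR). It leads to a data-dependent threshold $T_F$, whose minimax properties were established by Abramovich, Benjamini, Donoho and Johnstone [2].

The mean-square risk $R(T)$ of thresholding at level $T$ involves the unknown vector, so it is replaced in practice by an estimate $\hat R(T)$. Zaspa and Shestakov [3] proved the consistency of $\hat R(T_F)$. Palionnaya and Shestakov [4, Theorems 3 and 4] proved its asymptotic normality around the minimal risk $R(T_{min})$, for sufficiently sparse vectors and suitable FDR levels. Later papers study the rate of convergence [5] and weakly dependent observations [6].

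The proof in [4] compares $\hat R(T_F)$ with $\hat R(T_{min})$. It takes a large deviation bound for $T_F$ from [2], and relies on other work for a lower bound on $T_{min}$ and for the bias and variance of $\hat R(T_{min})$. It then applies the Lindeberg theorem and controls the process $\hat R(T)-\hat R(T_{min})$ uniformly in $T$, using two discretizations and the inequalities of Hoeffding and Bernstein. We know of no simpler earlier proof, although we have not had access to the full texts of [5,6].

We compare $\hat R(T_F)$ directly with the sum of squares of the noise, and all of those steps become unnecessary. The centering $R(T_{min})$ is negligible because it does not exceed the risk of the universal threshold. The randomness of $T_F$ is harmless because only a few summands of $\hat R$ are affected by thresholding, and each of them is $O(\log n)$. Apart from elementary inequalities, we use only Slutsky's lemma and the central limit theorem for independent identically distributed variables.

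The ingredients have precedents. Lemma 1 below is a crude form of the oracle inequality of Donoho and Johnstone [7], who also observed that the noise from zero components dominates the risk estimate when the vector is very sparse [8]. Finer bounds than our Lemma 2 on the number of rejections are developed in [2] and by Jiang and Zhang [9]. For vectors with few nonzero components, a bound of this kind is the "sparsity preserving" property of Abraham, Castillo and Roquain [10]. Truncated second moments measure sparsity in [7,9], and the components are split at a level of order $(\log n)^{-1/2}$ in [4]. Our contribution is to show that two crude bounds, each proved here in a few lines, give the whole theorem.

Section 2 describes the model and the sparse classes. Section 3 bounds the minimal risk and the number of rejections. Section 4 proves asymptotic normality, and Section 5 comments on the result.

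## 2. Preliminaries

We observe

$$X_i=\mu_i+W_i,\qquad i=1,\dots,n,$$

where the $W_i$ are independent $N(0,\sigma^2)$ variables, $\sigma>0$ is fixed and known, and the unknown vector $\mu$ may depend on $n$. Throughout, $n$ is sufficiently large, $C$ denotes positive absolute constants, and $\varphi$ is the standard normal density. For a vector $x$, we write $|x|_{(1)}\ge\dots\ge|x|_{(n)}$ for its ordered absolute values.

The sparse classes considered in [2,4] are

$$L_0(\eta_n)=\{\mu:\ \#\{i:\mu_i\ne0\}\le n\eta_n\}$$

and, for fixed $0<p<2$,

$$L_p(\eta_n)=\{\mu:\ |\mu|_{(k)}\le\eta_n(n/k)^{1/p},\ k=1,\dots,n\}.$$

We treat them together through the quantity

$$m_n=\sum_{i=1}^n\min\{1,\ 2\sigma^{-2}\mu_i^2\log n\}.$$

On $L_0(\eta_n)$ we have $m_n\le n\eta_n$. On $L_p(\eta_n)$, put $s=n\eta_n^p(2\sigma^{-2}\log n)^{p/2}$. The $k$th largest summand of $m_n$ is at most $\min\{1,(s/k)^{2/p}\}$, so

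$$m_n\le\int_0^\infty\min\{1,(s/x)^{2/p}\}\,dx=\frac{2s}{2-p}.\tag{1}$$

## 3. Mean-Square Risk and the Number of Rejections

For a threshold $T\ge0$, the hard and soft thresholding estimates are, respectively,

$$\hat\mu_i=X_i\mathbf 1(|X_i|>T)\qquad\text{and}\qquad\hat\mu_i=\operatorname{sign}(X_i)(|X_i|-T)_+ .$$

Their mean-square risk is $R(T)=\sum_{i=1}^nE(\hat\mu_i-\mu_i)^2$. Let $T_U=\sigma\sqrt{2\log n}$ be the universal threshold, and let $T_{min}$ minimize $R$ on $[0,T_U]$. We use only the inequalities $0\le R(T_{min})\le R(T_U)$, so $R(T_{min})$ may equally be read as $\inf_{T\ge0}R(T)$.

Given a level $\alpha_n\in(0,1)$, define $t_1>\dots>t_n>0$ by

$$P(|W_1|\ge t_k)=\alpha_nk/n.$$

The number of rejections $k_F$ is the largest $k$ with $|X|_{(k)}\ge t_k$, and the FDR threshold is $T_F=t_{k_F}$. If there is no such $k$, put $k_F=0$ and $T_F=t_1$. All components are then set to zero, and any larger value of $T_F$ would give the same estimates. When $k_F<n$, we have $|X|_{(k_F+1)}<t_{k_F+1}\le T_F$. Hence, in all cases,

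$$\#\{i:|X_i|>T_F\}\le k_F.\tag{2}$$

Dividing the observations by $\sigma$ divides thresholds by $\sigma$ and risks by $\sigma^2$, and leaves $m_n$ and $k_F$ unchanged. In the rest of this section we therefore take $\sigma=1$.

Separate the large means from the small ones by setting

$$B=\{i:|\mu_i|>1/T_U\},\qquad b=|B|,\qquad v=\sum_{i\notin B}\mu_i^2 .$$

Since $m_n=b+T_U^2v$, both $b$ and $v$ are at most $m_n$.

Put $a=T_U-1/T_U$. Then $a^2\ge2\log n-2$, so $\varphi(a)\le e/n$. Integration by parts and the inequality $P(W_1>a)\le\varphi(a)/a$ give

$$nE\big[W_1^2\mathbf 1(|W_1|>a)\big]\le2n(a+1/a)\varphi(a)\le Ca.\tag{3}$$

If $i\notin B$ and $|W_i|\le a$, then $|X_i|\le T_U$. Thus the event

$$A=\{|X_i|\le T_U\text{ for all }i\notin B\}$$

satisfies, by (3),

$$P(A^c)\le nP(|W_1|>a)\le C/a\to0.\tag{4}$$

**Lemma 1.** *For hard and soft thresholding, $0\le R(T_{min})\le C(m_n+1)\log n$.*

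**Proof.** It suffices to bound $R(T_U)$, so take $T=T_U$. For $i\in B$, the inequality $|\hat\mu_i-X_i|\le T_U$ gives $E(\hat\mu_i-\mu_i)^2\le2T_U^2+2$.

Now let $i\notin B$. The estimate $\hat\mu_i$ lies between $0$ and $X_i$, so its error lies between $-\mu_i$ and $W_i$. Moreover, $\hat\mu_i=0$ when $|W_i|\le a$. Hence

$$(\hat\mu_i-\mu_i)^2\le\mu_i^2+W_i^2\mathbf 1(|W_i|>a).$$

Summing and using (3), we obtain $R(T_U)\le b(2T_U^2+2)+v+Ca\le C(m_n+1)\log n$. $\square$

**Lemma 2.** *If $\alpha_n\le1/15$, then the event $G=A\cap\{k_F\le2b+\log n\}$ has probability tending to one.*

**Proof.** For $i\notin B$ and $|x|\le T_U$, the density of $X_i$ satisfies $\varphi(x-\mu_i)\le e^{x\mu_i}\varphi(x)\le e\varphi(x)$. Therefore

$$P(t_k\le|X_i|\le T_U)\le e\alpha_nk/n,\qquad i\notin B.$$

Fix an integer $k$ with $2b+\log n<k\le n$ and put $j=k-b$. Then $j>\log n$ and $k\le2j$. On $A\cap\{k_F=k\}$, at least $j$ indices outside $B$ satisfy $t_k\le|X_i|\le T_U$. By independence and a union bound over sets of $j$ indices,

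$$P(A\cap\{k_F=k\})\le\binom nj\Big(\frac{e\alpha_nk}{n}\Big)^j\le\Big(\frac{en}{j}\cdot\frac{2e\alpha_nj}{n}\Big)^j\le q^j,$$

where $q=2e^2/15<1$. Summing over $k$ and using (4), we get

$$P(G^c)\le P(A^c)+\sum_{j>\log n}q^j\to0.\qquad\square$$

## 4. Asymptotic Normality of the Risk Estimate

For general $\sigma$, the risk estimate studied in [4] is $\hat R(T)=\sum_{i=1}^nF[X_i,T]$, where

$$F[x,T]=\begin{cases}x^2-\sigma^2,&|x|\le T,\\ \sigma^2,&|x|>T\ \text{(hard thresholding)},\\ \sigma^2+T^2,&|x|>T\ \text{(soft thresholding)}.\end{cases}$$

Thresholds above $T_U$ are excluded by convention in [4]. We cover the FDR threshold both with and without this truncation.

**Theorem 1.** *Suppose that $m_n\log n=o(\sqrt n)$ and that $1/n\le\alpha_n\le1/15$ for all large $n$. Let $T=T_F$ or $T=\min\{T_F,T_U\}$. Then, for hard and soft thresholding,*

$$\frac{\hat R(T)-R(T_{min})}{\sigma^2\sqrt{2n}}\Rightarrow N(0,1).\tag{5}$$

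**Proof.** The ratio in (5) is unchanged by rescaling, so let $\sigma=1$. We have $T\le t_1$ and

$$n^{-2}\le\alpha_n/n=P(|W_1|\ge t_1)\le2e^{-t_1^2/2}.$$

Consequently, for every $x$,

$$|F[x,T]|\le t_1^2+1\le C\log n.\tag{6}$$

Let $J=\{i\notin B:|X_i|>T\}$. Outside $B\cup J$ we have $F[X_i,T]=X_i^2-1$, so

$$\hat R(T)-\sum_{i\notin B}(X_i^2-1)=\sum_{i\in B\cup J}F[X_i,T]-\sum_{i\in J}(X_i^2-1).\tag{7}$$

Suppose that $G$ occurs. Every $i\in J$ satisfies $T<|X_i|\le T_U$, and hence $|X_i|>T_F$ for either choice of $T$. By (2), $|J|\le2b+\log n$. The right side of (7) thus has at most $5b+2\log n$ terms. Each is at most $C\log n$ in absolute value, by (6) or by $|X_i|\le T_U$. So on $G$ the absolute value of (7) is at most

$$C(m_n+\log n)\log n=o(\sqrt n).$$

By Lemma 2, $P(G)\to1$, and by Lemma 1, $R(T_{min})=o(\sqrt n)$. Substituting $X_i=\mu_i+W_i$ on the left side of (7), we obtain

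$$\hat R(T)-R(T_{min})=\sum_{i\notin B}(W_i^2-1)+2\sum_{i\notin B}\mu_iW_i+v+o_P(\sqrt n).$$

Here $v\le m_n=o(\sqrt n)$. The second term has mean zero and variance $4v=o(n)$, so it is $o_P(\sqrt n)$. The first term is a sum of $n-b\sim n$ independent copies of $W_1^2-1$, which has mean $0$ and variance $2$. The central limit theorem and Slutsky's lemma give (5). $\square$

The theorems of Palionnaya and Shestakov are special cases.

**Corollary 1** ([4], Theorems 3 and 4)**.** *Let $1/2<\gamma<1$ and $\gamma_n=1/\log\log n$. Assume one of the following.*

*(i) $\mu\in L_0(\eta_n)$, $\eta_n\in[n^{-1}(\log n)^5,n^{-\gamma}]$, and $\kappa_n=n\eta_n/(1-\alpha_n-\gamma_n)$.*

*(ii) $\mu\in L_p(\eta_n)$, $0<p<2$, $\eta_n^p\in[n^{-1}(\log n)^5,n^{-\gamma}]$, and $\kappa_n=n\eta_n^p\tau_\eta^{-p}/(1-\alpha_n-\gamma_n)$, where $\tau_\eta=\sigma(2\log\eta_n^{-p})^{1/2}$.*

*If $\alpha_n\to0$ and $\alpha_n\kappa_n\gamma_n^2/\log n\to\infty$, then the conclusion of Theorem 1 holds.*

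**Proof.** In case (i), $m_n\le n^{1-\gamma}$. In case (ii), $m_n=O(n^{1-\gamma}(\log n)^{p/2})$ by (1). Since $\gamma>1/2$, both give $m_n\log n=o(\sqrt n)$. In both cases $\kappa_n\gamma_n^2/\log n\le n$ for large $n$, so $n\alpha_n\to\infty$. Together with $\alpha_n\to0$, this gives $1/n\le\alpha_n\le1/15$ for large $n$. $\square$

## 5. Conclusions

We derived the limit theorems of [4] from a bound on the risk at one fixed threshold and a union bound on the number of rejections. The argument applies to every sequence of mean vectors with $m_n\log n=o(\sqrt n)$, and it allows fixed levels such as $\alpha_n=0.05$. The constant $1/15$ was chosen to keep Lemma 2 short. We have not treated the convergence rates or dependent observations studied in [5,6].

The proof also shows how the result should be interpreted. Under the assumptions of Theorem 1, the normal limit comes entirely from the noise, and $R(T_{min})$ can be replaced in (5) by any sequence of order $o(\sqrt n)$, including zero. Confidence intervals based on (5) have the correct asymptotic coverage, but their width, of order $\sqrt n$, is of larger order than the risk they cover.
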